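# Sharp Rates for Vector-Valued Partial Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear spectral algorithms learn Hilbert space-valued functions at the same rate as real-valued ones. We show that this principle fails for partial least squares (PLS), which is minimax optimal with one response. First, the standard multi-response algorithm, NIPALS, is polynomially suboptimal as soon as there are two responses, however the number of components is chosen. Second, its common substitute SIMPLS is minimax optimal at every smoothness level for any fixed number of responses, but polynomially suboptimal for infinite-dimensional output. In a range of parameters that includes the standard well-specified case, we determine the exact worst-case rates of both algorithms, including their dependence on the output dimension. Third, a version of PLS that applies one polynomial filter to all responses is minimax optimal for every output space and does not saturate.

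## 1 Introduction

We consider the problem of minimizing $\mathbb E\|Y-F(X)\|_{\mathcal Y}^2$ from $n$ observations, where $\mathcal Y$ is a Hilbert space of dimension $J\le\infty$. Suppose that the covariance eigenvalues decay like $i^{-1/p}$ and that the regression function has smoothness $\beta$. Under an embedding condition, the minimax rate is $n^{-\beta/(\beta+p)}$. Meunier et al. (2024) prove that every linear spectral algorithm of sufficient qualification attains this rate, whatever the value of $J$.

Their theory does not cover partial least squares, one of the most widely used methods for regression with many responses (Wold et al., 2001; Rosipal and Trejo, 2001). For $J=1$, PLS is conjugate gradient on the normal equations, so it is a spectral algorithm whose filter depends on the responses. For $J>1$ there are two standard extensions, NIPALS (also called PLS2) and SIMPLS (de Jong, 1993). They are usually treated as interchangeable. We ask whether either keeps the optimality of the scalar method.

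**Overview of our contributions.** The answer depends on both the algorithm and the output dimension. Take $\beta=1$ and $p<1/2$, under the embedding condition of Theorem 2. With the best number of components, the worst-case squared error is of exact order $n^{-1/(1+p_{\rm eff})}$, where $p_{\rm eff}$ is as follows.

| | $J=1$ | fixed $2\le J<\infty$ | $J=\infty$ |
|---|---|---|---|
| NIPALS | $p$ | $p+p^2/(1+p)$ | $p+2p^2$ |
| SIMPLS | $p$ | $p$ | $p+p^2$ |
| Global PLS | $p$ | $p$ | $p$ |

The entries equal to $p$ are minimax optimal. The three other cases are polynomially suboptimal for every $p\in(0,1)$ and every $\beta>0$. Ridge regression loses optimality only for very smooth targets, whereas this loss occurs at all smoothness levels.

**Why the scalar theory does not transfer.** NIPALS and SIMPLS select each component by the operator norm of a residual cross-covariance. A signal spread over many output directions has small operator norm, so noise concentrated in one direction can be fitted first. This explains the dependence on $J$.

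NIPALS has a second weakness. Its criterion is a conjugate gradient residual, which can stay of constant size while the fit moves all the way to interpolation. One noisy response can therefore take every component until it is overfitted. SIMPLS uses a minimal residual, which does not behave in this way.

**Related Work.** Nemirovskii (1986) proved that conjugate gradient is an order-optimal regularization method; see also Hanke (1995). Statistical rates for conjugate gradient and PLS are given by Blanchard and Krämer (2016), Lin and Zhou (2018) and Hucker and Reiß (2024). These works treat one response and use scalar residual polynomials, which do not describe the multi-response algorithms.

For several responses, Chun and Keleş (2010) and Cook et al. (2013) study consistency in models with finitely many relevant components. Garthwaite (1994) argues that separate univariate fits will usually predict better than a joint fit. Global PLS is a known Krylov method, used for functional responses by Zhou (2021). Linear filters with infinite-dimensional output are analyzed by Mollenhauer et al. (2022), Li et al. (2024) and Meunier et al. (2024). We know of no earlier result that decides whether NIPALS or SIMPLS is minimax optimal for any $J\ge2$.

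We borrow several ideas. The scalar forms of the identities in Appendix A go back to Hestenes and Stiefel (1952), and the contrast between the two residuals is described by Cullum and Greenbaum (1996). Our bound on the number of NIPALS components follows the analysis of greedy algorithms in Barron et al. (2008) and Li and Siegel (2024). Lemma 4 adapts Bernstein's perturbation argument for orthogonal polynomials (Szegő, 1975, Chapter XII).

**Structure of this paper.** Section 2 defines the algorithms and assumptions. Section 3 states the lower bounds, and Section 4 the upper bounds. The proofs are in the appendices.

## 2 Background and Preliminaries

Let $k$ be a measurable kernel on $\mathcal X$ with $k(x,x)\le1$, separable RKHS $\mathcal H$ and feature map $\phi$. Let $\mathcal Y$ be a separable real Hilbert space of dimension $J$. We write $\|\cdot\|$ for vector and operator norms, and $\|\cdot\|_{S_2}$ and $\|\cdot\|_{S_1}$ for the Hilbert–Schmidt and trace norms. Inner products of operators are Hilbert–Schmidt. The operator $f\otimes c$ maps $y$ to $\langle c,y\rangle f$.

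### 2.1 Vector-valued Regression

The hypothesis space $\mathcal G$ is the RKHS of $k\operatorname{Id}_{\mathcal Y}$. Its elements are the functions $F(x)=\Theta^*\phi(x)$ with $\Theta\in S_2(\mathcal Y,\mathcal H)$. Given i.i.d. data $(x_i,y_i)_{i\le n}$, define $T:\mathcal H\to\mathbb R^n$ and $\mathbf Y:\mathcal Y\to\mathbb R^n$ by
$$Tf=n^{-1/2}(f(x_i))_i,\qquad \mathbf Yc=n^{-1/2}(\langle y_i,c\rangle)_i .$$
The empirical risk, covariance and cross-covariance are
$$\mathcal E_n(\Theta)=\|\mathbf Y-T\Theta\|_{S_2}^2,\qquad \hat C=T^*T,\qquad G=T^*\mathbf Y .$$

### 2.2 Partial Least Squares

**Definition 1 (NIPALS and SIMPLS).** Set $W_0=\{0\}$. Given $W_m\subset\mathcal H$, let $\Theta_m$ minimize $\mathcal E_n$ among operators with range in $W_m$, and let $\hat F_m=\Theta_m^*\phi$. Put
$$Z_m=G-\hat C\Theta_m\quad\text{(NIPALS)},\qquad Z_m=(I-\operatorname{Proj}_{\hat CW_m})G\quad\text{(SIMPLS)},$$
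where $\operatorname{Proj}$ denotes orthogonal projection. Let $s_m=\|Z_m\|$. If $s_m=0$, the iteration remains constant from then on. Otherwise, choose unit vectors with $Z_mc_m=s_mw_m$ and $Z_m^*w_m=s_mc_m$, and set $W_{m+1}=W_m+\mathbb Rw_m$.

For NIPALS, $Z_m$ is the cross-covariance of the deflated inputs and outputs. For SIMPLS, it is $G$ deflated by the loadings. These are the usual algorithms, without centering or rescaling. Every $w_m$ lies in $\operatorname{ran}T^*$, where $T$ is injective, so $\Theta_m$ is unique.

**Definition 2 (Global PLS).** Let $\Theta_m$ minimize $\mathcal E_n$ over the operators $g(\hat C)G$, where $g$ is a real polynomial of degree less than $m$. Put $s_m=\min_g\|G-\hat Cg(\hat C)G\|_{S_2}$, over the same polynomials.

For $J=1$ the three estimators coincide. In general, global PLS is single-response SIMPLS applied to the map $\Theta\mapsto T\Theta$, with $\mathbf Y$ regarded as one vector.

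### 2.3 Assumptions

Let $\pi$ be the law of $X$, $F_*(x)=\mathbb E[Y\mid X=x]$ and $C=\mathbb E[\phi(X)\otimes\phi(X)]$. Let $\mu_1\ge\mu_2\ge\dots$ be the positive eigenvalues of $C$, with eigenfunctions $e_i$ orthonormal in $L_2(\pi)$. For $F=\sum_ie_if_i$ with $f_i\in\mathcal Y$, the interpolation norm is $\|F\|_\gamma^2=\sum_i\mu_i^{-\gamma}\|f_i\|^2$. The case $\gamma=0$ is the $L_2(\pi;\mathcal Y)$ norm.

Fix $0<p<\alpha\le1$ and positive $\beta,A,B,D,\sigma$. The class $\mathcal P$ consists of all distributions satisfying:

- **(EVD)** $\mu_i\le Di^{-1/p}$.
- **(EMB)** $\sum_i\mu_i^\alpha e_i(X)^2\le A^2$ almost surely.
- **(SRC)** $F_*=\sum_ie_if_i$ with $\|F_*\|_\beta\le B$.
- **(VAR)** $\mathbb E[\|Y-F_*(X)\|^2\mid X]\le\sigma^2$.

These are the assumptions of Meunier et al. (2024), with their moment condition weakened to a variance bound. Our lower bounds use Gaussian noise, so they also hold under the moment condition. When the eigenvalues are of exact order $i^{-1/p}$, no estimator improves on $n^{-\beta/(\beta+p)}$ (Caponnetto and De Vito, 2007; Li et al., 2024).

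Throughout, $\delta\in(0,1)$ is fixed. Constants in $\lesssim$ and $\asymp$, and the meaning of "large $n$", depend only on $\delta$ and the parameters of $\mathcal P$. They never depend on $J$.

## 3 Suboptimality of NIPALS and SIMPLS

Define
$$q_S=p,\qquad q_N=p+\frac{p^2}{1+p},\qquad \rho_n(q,J)=\min\Big\{\Big(\frac{J^q}{n}\Big)^{\frac{\beta}{\beta+q}},\ n^{-\frac{\beta}{\beta+q(1+p)}}\Big\}.$$
Equivalently, $\rho_n(q,J)=\lambda^\beta$, where $\lambda\in(0,1]$ solves
$$n\lambda^\beta=(r_\lambda/\lambda)^q,\qquad r_\lambda=\min\{J,\lambda^{-p}\}.\tag{1}$$
The minimax rate corresponds to $q=p$ and $J=1$.

**Theorem 1 (Lower learning rates).** *Let $k$ be the linear kernel on the unit ball of $\ell_2$, and let $2\le J\le\infty$. In each case below, for all large $n$ there is $P\in\mathcal P$ under which, with probability at least $1-\delta$,*
$$\min_{m\ge0}\|\hat F_m-F_*\|_0^2\gtrsim R_n .$$

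1. *For both NIPALS and SIMPLS, $R_n=\rho_n(q_S,J)$.*
2. *For NIPALS, $R_n=n^{\epsilon}\rho_n(q_S,J)$, where $\epsilon>0$ depends only on $p$ and $\beta$.*
3. *For NIPALS, if $p\le1/2$ and $\beta>3p-2p^2$, then $R_n=\rho_n(q_N,J)$.*

The minimum is inside the probability, so the theorem covers cross-validation and any other choice of $m$. Case 2 shows that two responses are enough to make NIPALS suboptimal. Case 1 shows that SIMPLS is suboptimal whenever $J\to\infty$. The conditions of case 3 hold whenever $p<1/2$ and $\beta\ge1$.

These are worst-case statements. The distribution depends on $n$, and its noise is confined to one response. We make no claim about the smaller class in which all responses are equally noisy. The proof is in Appendix B.

## 4 Upper rates and optimal algorithms

The results of this section hold for every kernel as in Section 2. They are proved in Appendix C.

**Theorem 2 (Matching upper rates).** *Let $\beta>(1+2p)(\alpha-p)$. Suppose that $\beta\le1$, or that $J=\infty$ and $\beta<1+p$. For all large $n$ and every $P\in\mathcal P$, with probability at least $1-\delta$,*
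$$\min_{m\ge0}\|\hat F_m-F_*\|_0^2\lesssim\begin{cases}\rho_n(q_S,J)&\text{for SIMPLS},\\ \rho_n(q_N,J)&\text{for NIPALS}.\end{cases}$$

Cases 1 and 3 of Theorem 1 are therefore sharp, for SIMPLS and NIPALS respectively, wherever both theorems apply. There are no logarithmic gaps, and $J$ may grow with $n$ in any way.

The next result allows arbitrarily high smoothness and gives an explicit stopping rule.

**Theorem 3 (Optimal rates without saturation).** *Let $\beta>\alpha-p$ and $0\le\gamma\le\min\{1,\beta\}$. There is a constant $\tau_0$, depending only on $\delta$ and the parameters of $\mathcal P$, with the following property. Let $\hat m$ be the first index with*
$$s_{\hat m}^2<\tau_0\,n^{-(1+\beta)/(\beta+p)} .$$
*For all large $n$ and every $P\in\mathcal P$, with probability at least $1-\delta$,*
$$\|\hat F_{\hat m}-F_*\|_\gamma^2\lesssim n^{-\frac{\beta-\gamma}{\beta+p}}\times\begin{cases}\min\{J,\,n^{p/(\beta+p)}\}&\text{for SIMPLS},\\ 1&\text{for global PLS}.\end{cases}$$

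For fixed $J\ge2$ and every $\beta>\alpha-p$, SIMPLS is thus minimax optimal and NIPALS is not. Global PLS attains the rates of Meunier et al. (2024) in the same range, for every output space and with no qualification limit.

**Remark 1 (What remains open).** Outside the common range of Theorems 1 and 2, we prove polynomial suboptimality but do not determine the exact exponent. For example, for SIMPLS with $J=\infty$ and $\beta\ge1+p$, the exponent lies between $(\beta-p)/(\beta+p)$ and $\beta/(\beta+p+p^2)$. We do not know whether NIPALS also saturates. The stopping rule in Theorem 3 depends on $\beta$ and $p$.

# Appendices

Appendix A derives deterministic identities for the two algorithms. Appendix B proves Theorem 1, and Appendix C proves Theorems 2 and 3. Appendix D collects standard probabilistic bounds.

## A Additional Background

Write $\mathcal E^j=\mathcal E_n(\Theta_j)$. In this appendix, $m$ is any index with $s_j>0$ for all $j<m$. Both lemmas show that the $w_j$ are linearly independent, so both algorithms terminate within $n$ steps.

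**Lemma 1 (NIPALS).** *The $w_j$ are orthonormal. If $\hat\mu_1\ge\hat\mu_2\ge\dots$ are the eigenvalues of $\hat C$, then:*

*(a) $\mathcal E^m-\mathcal E_n(\Theta)\le2\langle Z_m,\Theta\rangle$ for every $\Theta$.*

*(b) $\|\Theta_m\|_{S_2}^2\le\sum_{j<m}(\mathcal E^j-\mathcal E^m)^2/s_j^2$.*

*(c) $\prod_{j<m}s_j^2/(\mathcal E^j-\mathcal E^{j+1})\le\hat\mu_1\cdots\hat\mu_m$.*

*Proof.* The normal equations say that $\operatorname{ran}Z_m\perp W_m$. This gives orthonormality and $\langle Z_m,\Theta_m\rangle=0$. Since $-2Z_m$ is the gradient of $\mathcal E_n$ at $\Theta_m$, convexity gives (a).

Let $Q_j$ be the projection onto $(TW_j)^\perp$. Then $Z_j=T^*Q_j\mathbf Y$ and $T\Theta_m=(I-Q_m)\mathbf Y$. For $j<m$ it follows that
$$Z_j^*\Theta_m=\mathbf Y^*(Q_j-Q_m)\mathbf Y .$$
This operator is positive and has trace $\mathcal E^j-\mathcal E^m$. Hence
$$\|\Theta_m^*w_j\|=\|\Theta_m^*Z_jc_j\|/s_j\le(\mathcal E^j-\mathcal E^m)/s_j,$$
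and summing the squares gives (b).

Finally, $\mathcal E^j-\mathcal E^{j+1}=\|Z_j^*w_j\|^2/\|Q_jTw_j\|^2$. The product in (c) therefore equals $\prod_j\|Q_jTw_j\|^2=\det(\langle w_j,\hat Cw_l\rangle)_{j,l<m}$, and eigenvalue interlacing gives the bound. ∎

**Lemma 2 (SIMPLS).** *Put $v_j=s_j^2$ and $\eta_j=1/\langle w_j,\hat Cw_j\rangle$. The $s_j$ are nonincreasing and the vectors $Tw_j$ are orthogonal. Moreover:*

*(a) For $j\le l$, $Z_j^*Z_l=Z_l^*Z_l$ and $\langle s_jw_j,s_lw_l\rangle=v_l\langle c_j,c_l\rangle$.*

*(b) $\Theta_m=\sum_{j<m}\eta_js_j\,w_j\otimes c_j$ and $\mathcal E^j-\mathcal E^{j+1}=\eta_jv_j$.*

*(c) $Z_m=G-\hat C(\Theta_m-U_m)$, where $U_m=\sum_{j<m}\eta_js_j^{-1}\,w_j\otimes Z_m^*Z_mc_j$.*

*(d) $\mathcal E^m-\mathcal E_n(\Theta)\le2\langle Z_m,\Theta\rangle$ for every $\Theta$.*

*Proof.* The projections defining $Z_j$ are nested, which gives monotonicity and (a). Orthogonality follows from $w_l\perp\hat CW_l$. Since $Z_0=G$, part (a) gives
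$$G^*w_j=s_jc_j,\qquad Z_m^*w_j=Z_m^*Z_mc_j/s_j\quad(j<m).$$
The first identity and orthogonality give (b).

By definition, $G-Z_m=\hat CV$ for some $V$ with range in $W_m$. Orthogonality forces $V=\sum_{j<m}\eta_jw_j\otimes(G-Z_m)^*w_j$, which is (c).

For (d), put $V=\Theta-\Theta_m$. By (c),
$$\begin{aligned}\mathcal E^m-\mathcal E_n(\Theta)&=2\langle Z_m,V\rangle-2\langle TU_m,TV\rangle-\|TV\|_{S_2}^2\\&\le2\langle Z_m,\Theta\rangle-2\langle Z_m,\Theta_m\rangle+\|TU_m\|_{S_2}^2 .\end{aligned}$$
Because $\|Z_m\|\le s_j$ for $j<m$,
$$\|TU_m\|_{S_2}^2=\sum_{j<m}\frac{\eta_j}{v_j}\|Z_m^*Z_mc_j\|^2\le\sum_{j<m}\eta_j\|Z_mc_j\|^2=\langle Z_m,\Theta_m\rangle .$$
This proves (d). ∎

## B Suboptimality of NIPALS and SIMPLS

We construct a problem with two blocks that do not interact. One block contains a signal of size $\lambda^\beta$, spread over $r$ responses. The other contains a noisy response, which takes the first $m$ components and is then overfitted.

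The construction has parameters $\lambda\in(0,1]$ and integers $1\le r\le J-1$ and $1\le i_0\le m$. Put
$$b=\lambda^\beta,\qquad t=\frac{\lambda}{rm},\qquad p_*=\min\{p,\tfrac12\},\qquad h_i=\frac{i^2}{\min\{i,m+1-i\}}\ge1 .$$
Let $M_i=\lceil nb\,i^{-1-2p_*}\rceil$ for $i\le i_0$, and $M_i=1$ for $i_0<i\le m$.

**Lemma 3 (A hard distribution).** *Suppose that, for some fixed $\epsilon_0>0$:*

- *(C1) $r\le\lambda^{-p}$ and $m+nb\,m^{-2p_*}\lesssim(tm^2)^{-p}$.*
- *(C2) $nb\,i_0^{-1-2p_*}\ge n^{\epsilon_0}$.*
- *(C3) Either $i_0=m$, or $b\,t^{-\beta}i_0^{-1-2\beta}\lesssim1$.*
- *(C4) $r+\sum_{i\le m}M_ih_i^2\le n^{1-\epsilon_0}$.*

*Then for large $n$ there is $P\in\mathcal P$ such that NIPALS satisfies $\min_j\|\hat F_j-F_*\|_0^2\gtrsim b$ with probability at least $1-\delta$. If $m=1$, the same holds for SIMPLS.*

*Proof of Theorem 1.* In each case take $r=\min\{J-1,\lfloor\lambda^{-p}\rfloor\}$, so that $r_\lambda/2\le r\le r_\lambda$. For every choice of $\lambda$ below, $\lambda$ is at most a fixed negative power of $n$, and $nb\ge\lambda^{-p}\ge r$. Thus $nb$ and $1/b$ are both at least a fixed positive power of $n$, uniformly in $J$.

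**Case 1.** Take $m=i_0=1$, and let $\lambda$ solve (1) with $q=p$. Then $nb\asymp t^{-p}$, and (C1)–(C4) follow.

**Case 2.** Take $m=i_0=\lceil n^\kappa\rceil$ with $\kappa>0$ small. Let $\lambda$ solve (1) with $q=p$ and with $n$ replaced by $n'=nm^{-\min\{p,1-p\}}\ge\sqrt n$. Then
$$(tm^2)^{-p}=(r/\lambda)^pm^{-p}\asymp nb\,m^{-2p_*},$$
and the left side of (C4) is $\lesssim nb\,m^5$. All four conditions hold if $\kappa$ is small enough in terms of $p$ and $\beta$. The claim follows because
$$b=\rho_{n'}(p,J)\ge(n/n')^{\beta/(\beta+p+p^2)}\rho_n(p,J).$$

**Case 3.** Here $p_*=p$. Let $\lambda$ solve (1) with $q=q_N$, and take
$$m=\lceil(r/\lambda)^{p/(1+p)}\rceil,\qquad i_0=\lceil m^{2\beta/(1+2\beta)}\rceil .$$
Then $nb\asymp m^{1+2p}$ and $(tm^2)^{-p}\asymp m$, which gives (C1) and (C2). Also $r\le m\le2\lambda^{-p}$. The quantity in (C3) is at most $(r/m)^\beta\le1$.

For large $n$ we have $i_0\le m/2$. In (C4), the terms $i\le i_0$ then sum to $\lesssim nb\sum_{i\le m}i^{1-2p}\lesssim m^3$, and the others sum to $\lesssim m^4$. Finally, $m^{1+2p}\asymp n\lambda^\beta\lesssim nm^{-\beta/p}$, so
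$$m^4\lesssim n^{4p/(\beta+p+2p^2)}.$$
This exponent is less than $1$ because $\beta>3p-2p^2$. ∎

*Proof of Lemma 3.* Both algorithms are equivariant under multiplication of $X$ and $Y$ by positive constants. It therefore suffices to verify boundedness of $X$ and the assumptions of $\mathcal P$ up to constant factors. Shrinking first $X$ and then $Y$ gives the prescribed constants.

**The design.** Define the Chebyshev nodes
$$\theta_i=\frac{(i-\frac12)\pi}{m},\qquad \omega_i=tm^2\sin^2(\theta_i/2),\qquad 1\le i\le m .$$
They satisfy $\omega_i\asymp ti^2$ and $\omega_1\le t\pi^2/16$.

The design has finitely many atoms $a$, each assigned numbers $\mu_a$ and $h_a$. Node $i$ has $M_i$ atoms, with $\mu_a=\omega_i$ and $h_a=h_i$. There are also $r$ *signal atoms*, with $\mu_a=\lambda$ and $h_a=1$. With orthonormal vectors $\mathsf e_a\in\ell_2$, let
$$X=\sqrt{\mu_a/\pi_a}\;\mathsf e_a\quad\text{with probability}\quad \pi_a=\frac{\mu_a^\alpha}{2\sum_{a'}\mu_{a'}^\alpha}+\frac{h_a^2}{2\sum_{a'}h_{a'}^2}.$$
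The covariance eigenvalues are the $\mu_a$, and the eigenfunctions are normalized indicators of the atoms.

By (C1), the number of atoms at nodes $i,\dots,m$ is
$$\lesssim m+nb\,i^{-2p_*}\le(m+nb\,m^{-2p_*})(m/i)^{2p}\lesssim\omega_i^{-p}.$$
Together with $r\le\lambda^{-p}$, this gives (EVD). Hence $\sum_a\mu_a^\alpha\lesssim1$ and $\mu_a^\alpha/\pi_a\lesssim1$. This gives (EMB) and $\|X\|\lesssim1$.

**The responses.** Choose orthonormal $d_0,\dots,d_r\in\mathcal Y$, and let $\xi$ be standard Gaussian and independent of $X$. Set
$$Y=\begin{cases}\sqrt{ntb/(\omega_iM_i)}\;\xi\,d_0&\text{at an atom of node }i\le i_0,\\ \sqrt{tb/(\omega_i\pi_a)}\;d_0&\text{at the atom }a\text{ of node }i>i_0,\\ \sqrt{b/(40r\pi_a)}\;d_l&\text{at the }l\text{-th signal atom }a.\end{cases}$$
For $i\le i_0$ we have $M_i\ge nb/i^2$, so (VAR) holds. By (C3),
$$\|F_*\|_\beta^2=\sum_{i>i_0}tb\,\omega_i^{-1-\beta}+\tfrac1{40}\lesssim1,$$
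so (SRC) holds.

**The sample.** Let $\hat\pi_a$ be the frequency of atom $a$ and $\bar y_a$ its mean response. Put $\hat\mu_a=\mu_a\hat\pi_a/\pi_a$ and $z_a=\sqrt{\hat\pi_a}\,\bar y_a$. Then $\hat C\mathsf e_a=\hat\mu_a\mathsf e_a$, and
$$G=\sum_a\sqrt{\hat\mu_a}\,\mathsf e_a\otimes z_a,\qquad \mathcal E_n(\Theta)=\text{const}+\sum_a\big\|z_a-\sqrt{\hat\mu_a}\,\Theta^*\mathsf e_a\big\|^2 .\tag{2}$$

Let $\varepsilon=n^{-\epsilon_0/4}$. By (C4), there are at most $n$ atoms, and $n\pi_a\ge h_a^2n^{\epsilon_0}/2$. Given a design in which all atoms occur, the sum of $\|z_a\|^2$ over a node $i\le i_0$ has the law of $(tb/\omega_i)\chi^2_{M_i}/M_i$. Here $M_i\ge n^{\epsilon_0}$ by (C2). Binomial and chi-squared tail bounds show that, with probability tending to one, for all $a$ and $i$,
$$\Big|\frac{\hat\pi_a}{\pi_a}-1\Big|\le\frac{\varepsilon}{h_a},\qquad \Big|\frac{\omega_i}{tb}\sum_{a\in\text{node }i}\|z_a\|^2-1\Big|\le\varepsilon .\tag{3}$$
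We work on this event.

For an atom at node $i$, we have $|\hat\mu_a-\omega_i|\lesssim\varepsilon t\min\{i,m+1-i\}$. Within distance $\pi/(4m)$ of $\theta_i$, the derivative of $tm^2\sin^2(\theta/2)$ is $\gtrsim tm\min\{i,m+1-i\}$. Thus, for large $n$,
$$\hat\mu_a=tm^2\sin^2(\hat\theta_a/2)\quad\text{with}\quad|\hat\theta_a-\theta_i|\lesssim\varepsilon/m .$$
Consider the measure
$$\nu=\frac1{mtb}\sum_{a\in\text{nodes}}\hat\mu_a\|z_a\|^2\,\delta_{\hat\theta_a}.$$
It has mass $(1+O(\varepsilon))/m$ within distance $O(\varepsilon/m)$ of each $\theta_i$, and no other mass. Since $m\le n$, Lemma 4 below applies to $\nu$.

**The first $m$ components.** Put $g=Gd_0$. We show by induction that $W_j=\operatorname{span}\{g,\dots,\hat C^{j-1}g\}$ for $j\le m$.

Suppose this holds for some $j<m$. The signal atoms are orthogonal to $W_j$, so
$$Z_j=P_j(\hat C)g\otimes d_0+\sum_{a\text{ signal}}\sqrt{\hat\mu_a}\,\mathsf e_a\otimes z_a,$$
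where $P_j$ has degree at most $j$ and $P_j(0)=1$. The two terms have orthogonal ranges, and so do their adjoints. By (3), the second has squared operator norm at most $4\lambda b/(40r)=mtb/10$.

Under the substitution $\mu=tm^2\sin^2(\theta/2)$, $P_j$ becomes a cosine polynomial. By the normal equations, it is orthogonal in $L_2(\nu)$ to all cosine polynomials of degree less than $j$. Lemma 4 gives
$$\|P_j(\hat C)g\|^2=mtb\int P_j^2\,d\nu\ge mtb/9 .$$
Hence $w_j$ is proportional to $P_j(\hat C)g$, which completes the induction. If $m=1$, we have used only $Z_0=G$, so the conclusion also holds for SIMPLS.

**Putting it together.** For $j\le m$, the estimator vanishes on the signal atoms. Its squared error is therefore at least $b/40$.

Now let $j\ge m$. The function $\cos m\theta$ is a polynomial of degree $m$ in $\mu$. It equals $1$ at $\mu=0$ and is $O(\varepsilon)$ at every $\hat\theta_a$. Least squares on $W_j\supset W_m$ fits each response separately, so (2) and (3) give
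$$\sum_a\big\langle z_a-\sqrt{\hat\mu_a}\,\Theta_j^*\mathsf e_a,\,d_0\big\rangle^2\lesssim\varepsilon^2\sum_{i\le m}\frac{tb}{\omega_i}\lesssim\varepsilon^2b .$$
At node $1$, $\sum_a\|z_a\|^2\ge b$ for large $n$. It follows that $\sum_{a\in\text{node }1}\hat\mu_a\|\Theta_j^*\mathsf e_a\|^2\ge b/2$. Since $F_*=0$ at these atoms and $\mu_a\ge\hat\mu_a/2$, the squared error is at least $b/4$. ∎

**Lemma 4 (Stability of Chebyshev polynomials).** *There is an absolute constant $\kappa_0>0$ with the following property. Let $\varepsilon\log(m+1)\le\kappa_0$. Let $\nu=\sum_{i\le m}\nu_i$, where $\nu_i$ is a positive measure supported within $\varepsilon/m$ of $\theta_i$, with mass in $[(1-\varepsilon)/m,(1+\varepsilon)/m]$. Let $P$ be a cosine polynomial of degree at most $j<m$ with $P(0)=1$, orthogonal in $L_2(\nu)$ to those of degree less than $j$. Then $\int P^2d\nu\ge1/9$.*

*Proof.* Let $I_i=[(i-1)\pi/m,\,i\pi/m]$. For any smooth $R$,
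$$\frac1m\sum_i\sup_{I_i}|R|\le\frac1\pi\int_0^\pi|R|+\frac1m\int_0^\pi|R'| .$$
Now let $R$ be a cosine polynomial of degree less than $2m$. Then $\frac1m\sum_iR(\theta_i)=\frac1\pi\int_0^\pi R$. Apply the last display to $R$ and $R'$, and use Bernstein's inequalities $\|R'\|_{L_1}\le2m\|R\|_{L_1}$ and $\|R''\|_{L_1}\le2m\|R'\|_{L_1}$. This gives
$$\Big|\int R\,d\nu-\frac1\pi\int_0^\pi R\Big|\le\frac{2\varepsilon}m\sum_i\Big(\sup_{I_i}|R|+\frac1m\sup_{I_i}|R'|\Big)\lesssim\varepsilon\int_0^\pi|R| .\tag{4}$$

Write $P=c\cos j\theta+S$, where $S$ has degree less than $j$. If $j=0$, then $S=0$. Otherwise $S(\theta')=\frac1\pi\int_0^\pi PK_{\theta'}$, where
$$K_{\theta'}(\theta)=1+2\sum_{l=1}^{j-1}\cos l\theta\cos l\theta'$$
is a Dirichlet kernel with $L_1$ norm $\lesssim\log(m+1)$. By orthogonality, $\int PK_{\theta'}\,d\nu=0$. Thus (4) gives $\|S\|_\infty\le\frac13\|P\|_\infty$ if $\kappa_0$ is small.

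It follows that $\|S\|_\infty\le|c|/2$, and $P(0)=1$ forces $|c|\ge2/3$. Applying (4) to $P^2$ gives
$$\int P^2d\nu\ge\frac1{2\pi}\int_0^\pi P^2\ge\frac{c^2}4\ge\frac19 .\qquad∎$$

## C Learning rates for partial least squares

Let $F^\lambda=\sum_{\mu_i>\lambda}e_if_i$ be the spectral truncation of $F_*$. Its coefficient operator is $\Theta^\lambda=\sum_{\mu_i>\lambda}e_i\otimes f_i$, where $\|e_i\|_{\mathcal H}=\mu_i^{-1/2}$. For $\gamma\le\beta$,
$$\|F^\lambda-F_*\|_\gamma^2\le B^2\lambda^{\beta-\gamma}.\tag{5}$$
Write $\mathbf Y-T\Theta^\lambda=\mathbf A+\mathbf N$. Here $\mathbf A$ and $\mathbf N$ are formed like $\mathbf Y$, from the vectors $(F_*-F^\lambda)(x_i)$ and $y_i-F_*(x_i)$ respectively. Put
$$\zeta(u)=\|(\hat C+u)^{-1/2}T^*\mathbf N\|_{S_2}^2 .$$
These quantities are bounded in Lemma 7.

### C.1 Proof of Theorem 2

We first bound the norm of the iterate at the moment it fits the data almost as well as a comparator.

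**Lemma 5 (Norm control).** *Let $N=\|\Theta\|_{S_1}<\infty$ and $b>0$. Put $\Delta_j=\mathcal E^j-\mathcal E_n(\Theta)$. Let $m$ be the first index with $\Delta_m\le b$, and let $z=1+\max\{-\Delta_m,0\}/b$.*

1. *For SIMPLS, $\|\Theta_m\|_{S_2}\le24zN$.*
2. *For NIPALS, $\|\Theta_m\|_{S_2}\le2\sqrt m\,zN$. Moreover, $\Delta_l\le4N^2(\hat\mu_1\cdots\hat\mu_l)^{1/l}/l$ for every $l\ge1$.*

*Proof.* Lemmas 1(a) and 2(d) give $\Delta_j\le2\langle Z_j,\Theta\rangle\le2Ns_j$. In particular, $m$ exists. For $j<m$ we have $\Delta_j>b$, and hence $\Delta_j-\Delta_m\le z\Delta_j$.

**NIPALS.** The norm bound follows from Lemma 1(b). For the second claim we may assume $\Delta_l>0$. Then, for $j<l$,
$$\frac1{\Delta_{j+1}}-\frac1{\Delta_j}\ge\frac{\Delta_j-\Delta_{j+1}}{\Delta_j^2}\ge\frac{\mathcal E^j-\mathcal E^{j+1}}{4N^2s_j^2}.$$
Sum over $j$, then apply the arithmetic–geometric mean inequality and Lemma 1(c).

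**SIMPLS.** Group the indices $j<m$ by the integer $h$ with $2^{-h-1}<s_j\le2^{-h}$. Let $j_h$ be the first index of a nonempty group. By Lemma 2(b),
$$L_h:=\sum_{j\in\text{group }h}\eta_js_j\le\frac{2(\Delta_{j_h}-\Delta_m)}{s_{j_h}}\le4z\,\frac{\langle Z_{j_h},\Theta\rangle}{s_{j_h}} .$$
The matrix $(2^{1-|h-h'|})_{h,h'}$ has norm at most $6$. By Lemma 2(a), its entries bound $|\langle w_j,w_l\rangle|$ for $j$ and $l$ in groups $h$ and $h'$. Hence $\|\Theta_m\|_{S_2}^2\le6\sum_hL_h^2$.

For a unit vector $c$, the same entries bound the Gram matrix of the vectors $Z_{j_h}c/s_{j_h}$, again by Lemma 2(a). Thus $\sum_h\langle Z_{j_h},f\otimes c\rangle^2/s_{j_h}^2\le6$ for every unit vector $f$. The singular value decomposition of $\Theta$ and the triangle inequality in $\ell_2$ give
$$\sum_h\langle Z_{j_h},\Theta\rangle^2/s_{j_h}^2\le6N^2 .$$
Combining these bounds yields $\|\Theta_m\|_{S_2}^2\le576z^2N^2$. ∎

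*Proof of Theorem 2.* Let $q$ be $q_S$ or $q_N$ according to the algorithm, and let $\lambda$ solve (1). Put
$$b=\lambda^\beta,\qquad \Lambda=r_\lambda/\lambda,\qquad t=\Lambda^{-q/p},$$
so that $t^{-p}=nb$.

**The comparator.** Let $N=\|\Theta^\lambda\|_{S_1}$. We claim that $N^2\lesssim b\Lambda$. If $\beta\le1$, then $\Theta^\lambda$ has rank $\lesssim r_\lambda$ and $\|\Theta^\lambda\|_{S_2}^2\le B^2\lambda^{\beta-1}$, which gives the claim. If $J=\infty$ and $1<\beta<1+p$, then Cauchy–Schwarz and (EVD) give
$$N^2\le B^2\sum_{\mu_i>\lambda}\mu_i^{\beta-1}\lesssim\lambda^{\beta-1-p}=b\Lambda .$$

**The good event.** Put $Q=q(1+p)\le p(1+2p)$. Since $b\le n^{-\beta/(\beta+Q)}$, we have $t^{-\alpha}\le n^{\alpha Q/(p(\beta+Q))}$. This exponent is less than $1$ by the assumption on $\beta$.

Let $p'=(1+p)/2$. By Lemma 7 and Markov's inequality, with probability at least $1-\delta$, the bound (11) holds at $u=t$ and
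$$\|\mathbf A\|_{S_2}^2\lesssim b,\qquad \sum_{h\ge0}2^{-hp'}\zeta(2^{-h}t)\lesssim b .\tag{6}$$

**The norm of the iterate.** Apply Lemma 5 with $\Theta=\Theta^\lambda$, and put $V=\Theta_m-\Theta^\lambda$. We claim that
$$t\|V\|_{S_2}^2\lesssim z^2b .\tag{7}$$
For SIMPLS this is immediate, because $t=1/\Lambda$.

For NIPALS, (11) gives $\hat\mu_i\le2\mu_i+t\lesssim i^{-1/p}$ for $i\le t^{-p}$. Hence $\Delta_l\lesssim b\Lambda\,l^{-1-1/p}$ for $l\le t^{-p}$. Since $\Lambda^{p/(1+p)}=o(t^{-p})$, it follows that $m\lesssim\Lambda^{p/(1+p)}$. Thus $mN^2\lesssim b/t$, which proves (7).

**The last step does not overshoot.** We have $\Delta_m=\|TV\|_{S_2}^2-2\langle\mathbf A+\mathbf N,TV\rangle$. For every $u>0$, Cauchy–Schwarz gives
$$\langle\mathbf N,TV\rangle^2\le\zeta(u)\big(\|TV\|_{S_2}^2+u\|V\|_{S_2}^2\big).$$
Therefore
$$\tfrac12\|TV\|_{S_2}^2-\Delta_m\le4\|\mathbf A\|_{S_2}^2+4\zeta(u)+\tfrac u4\|V\|_{S_2}^2 .\tag{8}$$
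With $u=2^{-h}t$, the bounds (6)–(8) give $z\lesssim2^{hp'}+2^{-h}z^2$ for all $h\ge0$. Choosing $2^h\asymp z^{2/(1+p')}$ yields $z\lesssim z^{2p'/(1+p')}$. Since $p'<1$, we conclude that $z\lesssim1$.

Now take $u=t$ in (8), and use $\Delta_m\le b$ and (11). This gives
$$\|\hat F_m-F^\lambda\|_0^2\le2\big(\|TV\|_{S_2}^2+t\|V\|_{S_2}^2\big)\lesssim b .$$
Together with (5), this proves the theorem. ∎

### C.2 Proof of Theorem 3

Let $\Pi_\mu$ be the spectral projection of $\hat C$ onto $[0,\mu]$. For SIMPLS, define
$$\ell(v)=\Big\|\sum_{j:\,v_j\ge v}\eta_j\,c_j\otimes c_j\Big\| .$$
This plays the role of an inverse regularization parameter. The next lemma replaces the orthogonal polynomial estimates of the scalar theory.

**Lemma 6 (SIMPLS does not under-regularize).** *There is $K_1$, depending only on $\beta$, with the following property. Suppose that*
$$\|\Pi_\mu G\|_{S_2}^2\le K\mu^{1+\beta}\quad\text{for all }\mu\ge\lambda .$$
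*Let $\tau>K_1K\lambda^{1+\beta}$, and let $m$ be the first index with $v_m<\tau$. Then, with constants depending only on $\beta$,*
$$\ell(\tau)\lesssim1/\lambda,\qquad \|\Pi_\lambda\Theta_m\|_{S_2}^2\lesssim K\lambda^{\beta-1}.$$

*Proof.* We may assume $m\ge1$.

**Growth on small eigenvalues.** Apply the identity in Lemma 2(c) for $Z_l$ to $c_l$. This gives
$$s_lw_l=Gc_l-\hat C\sum_j\eta_j\langle c_j,c_l\rangle\Big(1-\frac{v_l}{v_j}\Big)_+s_jw_j .$$
Let $e$ be a unit eigenvector of $\hat C$ with eigenvalue $\mu'\le\mu$. Put
$$\psi_j=\sqrt{\eta_j}\,s_j\langle w_j,e\rangle,\qquad \Psi(v)^2=\sum_{v_j\ge v}\psi_j^2,\qquad g(v)=\sum_{v_j\ge v}\frac{\sqrt{\eta_j}\,\psi_j}{v_j}\,c_j .$$
Then $\|g(v)\|\le\sqrt{\ell(v)}\,\Psi(v)/v$, and
$$\psi_l=\sqrt{\eta_l}\,\Big\langle c_l,\;G^*e-\mu'\int_{v_l}^\infty g(v)\,dv\Big\rangle .$$
Minkowski's inequality gives, for $z>0$,
$$\Psi(z)\le\sqrt{\ell(z)}\Big(\|G^*e\|+\mu\int_z^\infty\sqrt{\ell(v)}\,\Psi(v)\frac{dv}v\Big).$$
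Put $\mathcal I(z)=\int_z^\infty\ell(v)\,dv/v$. Gronwall's inequality, applied to the expression in parentheses, yields $\Psi(z)\le\sqrt{\ell(z)}\,e^{\mu\mathcal I(z)}\|G^*e\|$. Summing over an eigenbasis of $\operatorname{ran}\Pi_\mu$, we obtain for all $\kappa_j\in[0,1]$
$$\Big\|\Pi_\mu\sum_{v_j\ge z}\kappa_j\eta_js_j\,w_j\otimes c_j\Big\|_{S_2}\le\ell(z)\,e^{\mu\mathcal I(z)}\,\|\Pi_\mu G\|_{S_2}.\tag{9}$$

**An extremal level.** Choose $z\ge\tau$ maximizing $\ell(v)v^{1/(1+\beta)}$ over $v\ge\tau$. The maximum is attained at one of the $v_j$. Put $L=\ell(z)$ and $H=2^{1+\beta}$. By maximality,
$$\mathcal I(z)\le(1+\beta)L,\qquad \ell(Hz)\le L/2 .$$
Let $c$ be a unit vector with $\sum_{v_j\ge z}\eta_j\langle c_j,c\rangle^2=L$, and define
$$f=\sum_{v_j\ge z}\frac z{v_j}\,\eta_j\langle c_j,c\rangle\,s_jw_j .$$
Orthogonality of the $Tw_j$ gives $\langle f,\hat Cf\rangle\le zL$.

By Lemma 2(a), the Gram matrix of the vectors $s_jw_j$ is $\min\{v_j,v_l\}\langle c_j,c_l\rangle$. On the indices with $v_j\ge z$, the matrix $\min\{v_j,v_l\}-z$ is positive semidefinite. Hence
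$$\|f\|^2\ge z\Big\|\sum_{v_j\ge z}\frac z{v_j}\eta_j\langle c_j,c\rangle c_j\Big\|^2\ge z\Big(\sum_{v_j\ge z}\frac z{v_j}\eta_j\langle c_j,c\rangle^2\Big)^2\ge\frac{zL^2}{4H^2}.$$
The last step keeps only the terms with $v_j<Hz$ and uses $\ell(Hz)\le L/2$.

Take $\mu=8H^2/L$. Then $\|(I-\Pi_\mu)f\|^2\le zL/\mu$, so $\|\Pi_\mu f\|^2\ge zL^2/(8H^2)$. Comparing with (9) for $\kappa_j=z/v_j$ gives
$$z\le K_1K\max\{\mu,\lambda\}^{1+\beta},\qquad K_1:=8H^2e^{16H^2(1+\beta)} .$$
Since $z\ge\tau>K_1K\lambda^{1+\beta}$, the maximum equals $\mu$, and $z\le\tau(\mu/\lambda)^{1+\beta}$. By the choice of $z$, it follows that
$$\ell(v)\le\frac{8H^2}\lambda\Big(\frac\tau v\Big)^{1/(1+\beta)}\quad\text{for all }v\ge\tau .$$
Thus $\ell(\tau)$ and $\mathcal I(\tau)$ are both $\lesssim1/\lambda$. The bound on $\Pi_\lambda\Theta_m$ is (9) with $z=\tau$, $\mu=\lambda$ and $\kappa_j=1$. ∎

*Proof of Theorem 3.* Put $\lambda=n^{-1/(\beta+p)}$, $\hat C_\lambda=\hat C+\lambda$ and $E=G-\hat C\Theta^\lambda=T^*(\mathbf A+\mathbf N)$. Since $\alpha<\beta+p$, Lemma 7 and Markov's inequality show that, with probability at least $1-\delta$, the bound (11) holds at $u=\lambda$ and
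$$\|\hat C_\lambda^{-1/2}E\|_{S_2}^2\lesssim\lambda^\beta,\qquad \operatorname{rank}(I-\Pi_\lambda)\lesssim\lambda^{-p},\qquad \|\hat C-C\|_{S_2}^2\lesssim1/n .$$

**An empirical source condition.** We claim that
$$\|\Pi_\mu\hat C_\lambda^{1/2}\Theta^\lambda\|_{S_2}^2\lesssim\mu^\beta\quad\text{for all }\mu\ge\lambda .\tag{10}$$
For $\beta\le2$, write $\Theta^\lambda=(\Theta^\lambda-\Theta^\mu)+\Theta^\mu$. By (11),
$$\|\hat C_\lambda^{1/2}(\Theta^\lambda-\Theta^\mu)\|_{S_2}^2\le4B^2\mu^\beta,$$
$$\|\Pi_\mu\hat C_\lambda^{1/2}\Theta^\mu\|_{S_2}^2\le4\mu^2\|\hat C_\lambda^{-1/2}\Theta^\mu\|_{S_2}^2\le8\mu^2\sum_{\mu_i>\mu}\mu_i^{-2}\|f_i\|^2\le8B^2\mu^\beta .$$

For $\beta>2$, put $h=(\beta-1)/2$. Then $\Theta^\lambda=(C+\lambda)^hU$ with $\|U\|_{S_2}\le B$. The function $x\mapsto(x+\lambda)^h$ has Lipschitz constant $\lesssim\lambda^{-1/2}$ on $[0,1]$. A Lipschitz function of self-adjoint operators is Lipschitz in $S_2$ with the same constant, so
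$$\|(C+\lambda)^h-\hat C_\lambda^h\|\lesssim(n\lambda)^{-1/2}\le\lambda^h .$$
Hence $\|\Pi_\mu\Theta^\lambda\|_{S_2}\lesssim\mu^h$, which proves (10).

Since $G=\hat C\Theta^\lambda+E$, the hypothesis of Lemma 6 holds with a constant $K\lesssim1$. Take $\tau_0=2K_1K$ and $\tau=\tau_0\lambda^{1+\beta}$. Write $m=\hat m$ and $V=\Theta_m-\Theta^\lambda$.

**Small eigenvalues.** Lemma 6 and (10) give $\|\Pi_\lambda\hat C_\lambda^{1/2}V\|_{S_2}^2\lesssim\lambda^\beta$.

**Large eigenvalues.** Lemma 2(c) gives $\hat CV=E-Z_m+\hat CU_m$. We have $\|Z_m\|^2<\tau$, and
$$\|TU_m\|^2=\Big\|Z_m^*Z_m\Big(\sum_{j<m}\frac{\eta_j}{v_j}c_j\otimes c_j\Big)Z_m^*Z_m\Big\|\le\tau\ell(\tau)\lesssim\lambda^\beta .$$
Any operator from $\mathcal Y$ to $\operatorname{ran}(I-\Pi_\lambda)$ has rank $\lesssim r_\lambda$. Therefore
$$\|(I-\Pi_\lambda)\hat C_\lambda^{1/2}V\|_{S_2}^2\le4\|(I-\Pi_\lambda)\hat C_\lambda^{-1/2}\hat CV\|_{S_2}^2\lesssim\lambda^\beta+r_\lambda\big(\tau/\lambda+\lambda^\beta\big)\lesssim r_\lambda\lambda^\beta .$$

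**Conclusion.** By (11),
$$\|\hat F_m-F^\lambda\|_\gamma^2\le\lambda^{-\gamma}\|(C+\lambda)^{1/2}V\|_{S_2}^2\lesssim r_\lambda\lambda^{\beta-\gamma}.$$
Together with (5), this proves the claim for SIMPLS.

For global PLS, apply Lemmas 2 and 6 with $\mathcal H$ replaced by $S_2(\mathcal Y,\mathcal H)$, with $T$ replaced by $\Theta\mapsto T\Theta$, and with the single response $\mathbf Y$. The new covariance is left multiplication by $\hat C$. It has finitely many distinct eigenvalues and an orthonormal eigenbasis, so the iteration terminates and both proofs apply. All Hilbert–Schmidt norms above are unchanged. The output space is now one-dimensional, so the factor $r_\lambda$ becomes $1$. ∎

## D Auxiliary Results

**Lemma 7.** *For $P\in\mathcal P$ and $u,\lambda\in(0,1]$,*
$$\mathbb E\|\mathbf A\|_{S_2}^2\le B^2\lambda^\beta,\qquad \mathbb E\|\hat C-C\|_{S_2}^2\le\frac1n,$$
$$\mathbb E\operatorname{tr}\big[\hat C(\hat C+u)^{-1}\big]\lesssim u^{-p},\qquad \mathbb E\zeta(u)\lesssim\frac{u^{-p}}n .$$
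*If $u^{-\alpha}\le n^{1-\epsilon_0}$ for a fixed $\epsilon_0>0$, then, with probability tending to one uniformly over $\mathcal P$,*
$$\tfrac12(C+u)\preceq\hat C+u\preceq2(C+u).\tag{11}$$

*Proof.* The first bound is (5). The second is the variance bound for a mean of independent operators of Hilbert–Schmidt norm at most $1$. The third follows from concavity of the trace function and from $\sum_i\mu_i/(\mu_i+u)\lesssim u^{-p}$. Given the inputs, the noise vectors are independent and centered, so
$$\mathbb E[\zeta(u)\mid x_1,\dots,x_n]\le\frac{\sigma^2}n\operatorname{tr}\big[\hat C(\hat C+u)^{-1}\big].$$
This gives the fourth bound.

For (11) we use the operator Bernstein inequality (Fischer and Steinwart, 2020, Theorem 27). Let $\xi_i$ be i.i.d. self-adjoint Hilbert–Schmidt operators with $\|\xi_i\|\le L$ and $\mathbb E\xi_i^2\preceq V$, where $V$ is trace class. Put $g=\log(2e\operatorname{tr}V/\|V\|)$. For $x\ge1$, with probability at least $1-2e^{-x}$,
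$$\Big\|\frac1n\sum_i\xi_i-\mathbb E\xi_1\Big\|\le\frac{4xLg}{3n}+\sqrt{\frac{2x\|V\|g}n}.$$

Take $\xi_i=\psi_i\otimes\psi_i$ with $\psi_i=(C+u)^{-1/2}\phi(x_i)$. By (EMB), we may take $L=A^2u^{-\alpha}$ and $V=L\big(C(C+u)^{-1}+e\otimes e\big)$ for any unit vector $e$. Then $L\le\|V\|\le2L$ and $g\lesssim\log n$. With $x=\log n$, the right side tends to zero. Once it is at most $1/2$, (11) follows. ∎
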